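# A self adaptive method with optimal evaluation complexity for $(L_0,L_1)$-Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a derivative-free method for nonlinear monotone equations $F(x)=0$ that stores a fixed number of vectors and uses no constant of the problem. If $F$ is locally Lipschitz and has a zero, the iterates converge to a zero. If $F$ is $(L_0,L_1)$-Lipschitz and has a zero within distance $R$ of the starting point, the method reaches $\|F(x)\|\le\epsilon$ after
$$O\big(1+L_0R/\epsilon+(L_1R)^{6/5}+|\ln(\kappa/R)|\big)$$
evaluations, where $\kappa$ is an arbitrary initial step length. We also determine the dimension-independent complexity of this class up to absolute constants, for every accuracy and for both deterministic and randomized methods. In particular, the first three terms above are necessary when $L_1\epsilon\le L_0$. This closes the logarithmic gap left by Rudomanov, Fomin, Gasnikov and Stonyakin, who obtained the exponent $6/5$ with $R$ known.

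**Keywords:** Self adaptive, Nonlinear monotone equations, Generalized Lipschitz continuity, Evaluation complexity

**AMS Subject Classification:** 47H05, 65H10, 65K05, 90C06, 90C60

## Introduction

We consider the system of equations
$$F(x)=0, \tag{1}$$
in which $F:\mathbb R^n\to\mathbb R^n$ is a continuous map that is monotone, that is,
$$(F(x)-F(y))^T(x-y)\ge0,\qquad\forall x,y\in\mathbb R^n. \tag{2}$$
Such systems describe equilibria and saddle points. For large $n$ one prefers methods that need only values of $F$ and a few stored vectors, and their cost is measured by the number of evaluations of $F$.

Many such methods use the hyperplane projection of Solodov and Svaiter [2]. Koorapetse and Kaelo [1] combined it with a self adaptive spectral conjugate gradient direction. Their main theorem states that
$$\liminf_{k\to\infty}\|F(x_k)\|=0$$
when (1) is solvable and $F$ is globally Lipschitz. The method does not need the Lipschitz constant, but the theorem gives no bound on the work. Convergence alone is known for other methods without Lipschitz continuity [2–4]. For an $L$-Lipschitz map with a zero within distance $R$ of $x_0$, anchored extragradient methods reach $\|F(x)\|\le\epsilon$ in $O(1+LR/\epsilon)$ evaluations, and this order is optimal [5, 6].

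Global Lipschitz continuity already fails for the five test problems of [1] discussed at the end of this paper. These problems do satisfy the weaker condition
$$\|F(x)-F(y)\|\le\Big(L_0+L_1\max_{w\in[x,y]}\|F(w)\|\Big)\|x-y\|,\qquad\forall x,y\in\mathbb R^n, \tag{3}$$
which comes from [7, 8]. A continuous map satisfying (3) is called $(L_0,L_1)$-Lipschitz. Throughout we write
$$A=L_0R/\epsilon,\qquad C=L_1R.$$

Under (3), extragradient methods need $O(1+A^2+C^2)$ evaluations [9, 10]. Tyurin et al. [11] reduced this to $O(1+A+C^{4/3})$. The closest work is that of Rudomanov et al. [12]. For known $R$, they showed that the complexity is
$$1+A+C^{6/5}\qquad\text{up to a factor }\log^{4/5}(2+C),$$
with a deterministic upper bound and a lower bound for randomized methods.

The exponent $6/5$ is therefore due to [12]. We go further in two ways, both for solvable monotone equations satisfying (3).

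* We give a method that is told none of $L_0$, $L_1$, $R$ and needs $O(1+A+C^{6/5}+|\ln(\kappa/R)|)$ evaluations from any initial step length $\kappa$ (Theorem 2). Thus self adaptation costs only an additive logarithm.
* We show that the dimension-independent complexity, deterministic or randomized, is within absolute constant factors of
$$1+A+\min\Big\{C^{6/5},\ \frac{C^2}{\ln^2(1+L_1\epsilon/L_0)}\Big\}$$
for all positive $L_0,L_1,R,\epsilon$ (Theorem 3). No logarithmic gap remains.

Our iteration differs from that of [1]. It has the same order of storage and the same freedom from problem constants, and its whole sequence converges under local Lipschitz continuity (Theorem 1).

The next section describes the method. The "Convergence analysis" section proves Theorems 1 and 2, and the "Optimality" section proves Theorem 3. The "Test problems" section verifies (3) for benchmarks from [1].

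## Algorithm

We first recall the two iterations on which the method is built. The fast extragradient method of Lee and Kim [6], with anchor $a$ and step size $\eta$, is
$$p_i=\frac{a+iw_i}{i+1},\qquad z_i=p_i-\frac{i}{i+1}\eta F(w_i),\qquad w_{i+1}=p_i-\eta F(z_i). \tag{4}$$
We start it at the index $i=3$ and monitor it by the tests
$$\|F(z_i)-F(w_i)\|\le\tfrac14\|F(w_i)\|,\qquad \eta\|F(w_{i+1})-F(z_i)\|\le\|w_{i+1}-z_i\|. \tag{5}$$

**Procedure** HALVE$(a,\delta)$

1. Set $M=\|F(a)\|$, $\eta=\delta/M$ and $w_3=a$.
2. For $i=3,4,\ldots$, make the following *pass*. Compute (4). If either test in (5) is violated, report failure and exit. Otherwise, if $\|F(w_{i+1})\|\le M/2$, return the point $w_{i+1}$ and the number of passes $q=i-2$.

The second iteration is the normalized step familiar from subgradient methods [14, Section 3.2]:
$$v_{i+1}=v_i-\frac{r}{\sqrt N}\,\frac{F(v_i)}{\|F(v_i)\|},\qquad i=0,\ldots,N-1. \tag{6}$$
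These steps can remove very large residuals quickly. However, they may increase the squared distance to a solution by $r^2$, and the ideal value $r\approx R$ is unknown.

We shall see that a successful call of HALVE decreases that squared distance by at least the computable amount $(q\delta/20)^2$. Our rule is to spend half of the decrease certified in one round on the normalized steps of the next. Other computable substitutes for $R$ have been used in convex minimization [15, 16].

**Algorithm 1** Self adaptive anchored method

1. Choose $x_0$, $\kappa>0$ and $\epsilon\ge0$. Stop as soon as any evaluated point $x$ has $\|F(x)\|\le\epsilon$.
2. With $F_0=F(x_0)$, let $\delta$ be the first of $\kappa,2\kappa,4\kappa,\ldots$ for which
$$\|F(x_0-\delta F_0/\|F_0\|)-F_0\|>\tfrac14\|F_0\|. \tag{7}$$
Set $r_0=0$ and $k=0$.
3. Set $N_k=2^k$. Run (6) with $v_0=x_k$, $r=r_k$ and $N=N_k$. Let $a$ be a point of least residual among $v_0,\ldots,v_{N_k-1}$. Set $Q=S=0$.
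4. While $Q<N_k$, call HALVE$(a,\delta)$. If it fails, set $\delta\leftarrow\delta/2$. If it returns $(w,q)$, set
$$a\leftarrow w,\qquad Q\leftarrow Q+q,\qquad S\leftarrow S+(q\delta/20)^2.$$
5. Set $x_{k+1}=a$ and $r_{k+1}=\sqrt{S/2}$. Increase $k$ by one and go to Step 3.

Steps 3–5 form *round* $k$. The *level* of a call of HALVE is its value of $M$. Levels exceed $\epsilon$, never increase from one call to the next, and are at least halved after each success.

**Assumption 1** The map $F$ is monotone and locally Lipschitz on $\mathbb R^n$, and (1) has a solution.

**Assumption 2** The map $F$ satisfies (3) for some $L_0>0$ and $L_1\ge0$.

## Convergence analysis

Assumption 1 holds throughout this section. We let $x^*$ be any solution and $R>0$ any number with $\|x_0-x^*\|\le R$.

We first note a standard consequence of Assumption 2. Put $\ell(t)=L_0+L_1t$. For a unit vector $u$, the function $f(t)=\|F(x+tu)-F(x)\|$ satisfies $f'\le\ell(\|F(x)\|)+L_1f$ almost everywhere. Gronwall's inequality gives
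$$\|F(y)-F(x)\|\le\ell(\|F(x)\|)\,\frac{e^{L_1\|y-x\|}-1}{L_1}, \tag{8}$$
where the fraction means $\|y-x\|$ if $L_1=0$. In particular,
$$\|F(y)-F(x)\|\le2\ell(\|F(x)\|)\|y-x\|\qquad\text{if }L_1\|y-x\|\le1. \tag{9}$$

**Lemma 1** *Suppose that the first $q\ge0$ passes of* HALVE$(a,\delta)$ *satisfy (5). Then*
$$\|w_{q+3}-x^*\|^2\le\|a-x^*\|^2-(q\delta/20)^2, \tag{10}$$
$$\|w_{q+3}-a\|\le(q+3)\delta,\qquad\|F(w_{q+3})\|\le2M. \tag{11}$$
*In particular, a call makes at most $1+20\|a-x^*\|/\delta$ passes.*

*Proof* Let $3\le i\le q+2$, and write $f=F(w_i)$, $f^+=F(w_{i+1})$ and $g=F(z_i)$. Since pass $i$ is made, $\|f\|>M/2$. We use the potential of [6],
$$V_i=\tfrac{\eta}{2}i^2\|F(w_i)\|^2+iF(w_i)^T(w_i-a).$$
By (4),
$$(i+1)(w_{i+1}-w_i)=a-w_i-(i+1)\eta g,\qquad i(w_{i+1}-w_i)=a-w_{i+1}-(i+1)\eta g.$$
Inserting these in $i(i+1)(f^+-f)^T(w_{i+1}-w_i)\ge0$ gives
$$V_{i+1}-V_i\le\tfrac\eta2\big[(i+1)^2\|f^+-g\|^2-\|(i+1)g-if\|^2\big].$$
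Since $(i+1)(w_{i+1}-z_i)=-\eta((i+1)g-if)$, the second test makes the right side nonpositive. Hence $V_i\le V_3$, that is,
$$\tfrac\eta2i^2\|F(w_i)\|^2\le\tfrac92\delta M+iF(w_i)^T(a-w_i),\qquad3\le i\le q+3. \tag{12}$$

The first test and $i\ge3$ give
$$\|w_{i+1}-z_i\|\le\tfrac12\eta\|f\|,\qquad\|p_i-z_i\|\ge\tfrac34\eta\|f\|\ge\tfrac38\delta. \tag{13}$$
Thus, for every $y$,
$$\begin{aligned}\|w_{i+1}-y\|^2&=\|p_i-y\|^2-2\eta g^T(z_i-y)+\|w_{i+1}-z_i\|^2-\|p_i-z_i\|^2\\&\le\|p_i-y\|^2-2\eta g^T(z_i-y)-\tfrac59\|p_i-z_i\|^2.\end{aligned} \tag{14}$$

Take $y=x^*$, so that $g^T(z_i-y)\ge0$. Put $\Delta_i=\|a-x^*\|^2-\|w_i-x^*\|^2$. Expanding $\|p_i-x^*\|^2$, we obtain
$$(i+1)\Delta_{i+1}-i\Delta_i\ge\frac{i}{i+1}\|w_i-a\|^2+\frac{(i+1)\delta^2}{16}\ge\frac{i^2\delta^2}{128}.$$
For $i\le8$ the last inequality follows from the second summand. For $i\ge9$ it follows from the first, because (12) and $\|f\|>M/2$ give
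$$\|w_i-a\|\ge\delta(i/4-9/i)\ge i\delta/8.$$
Now $\Delta_3=0$ and $\sum_{i=3}^{q+2}i^2\ge q^2(q+3)/3$. Summing gives $\Delta_{q+3}\ge q^2\delta^2/384$, which implies (10).

Next take $y=a$ in (14). By monotonicity, $-\eta g^T(z_i-a)\le\delta\|z_i-a\|$, so
$$\begin{aligned}\|w_{i+1}-a\|^2&\le\|p_i-a\|^2+2\delta\|p_i-a\|+2\delta\|p_i-z_i\|-\tfrac59\|p_i-z_i\|^2\\&\le\big(\|p_i-a\|+\tfrac32\delta\big)^2.\end{aligned}$$
If $\|w_i-a\|\le i\delta$, this yields $\|w_{i+1}-a\|\le(\frac{i^2}{i+1}+\frac32)\delta\le(i+1)\delta$. The first bound in (11) follows by induction.

Finally, $F(w_i)^T(a-w_i)\le F(a)^T(a-w_i)\le i\delta M$ for $3\le i\le q+3$. So (12) gives $\|F(w_i)\|^2\le(9/i^2+2)M^2\le3M^2$. □

**Lemma 2** *The call* HALVE$(a,\delta)$ *does not fail in either of the following cases.*

*(a) Assumption 2 holds and $\delta\le\bar\delta(M):=M/(48\ell(M))$.*

*(b) $\|a-x^*\|\le R$ and $\delta\le\min\{1/4,M/(48L)\}$, where $L>0$ is a Lipschitz constant of $F$ on the closed ball of radius $R+1$ about $x^*$.*

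*Proof* (a) Consider pass $i$, the earlier passes having satisfied (5), and keep the notation above. By (11), $M/2<\|f\|\le2M$ and $\|z_i-w_i\|\le3\delta$. Also $3L_1\delta\le1$ and $\ell(\|f\|)\le2\ell(M)\|f\|/M$. Hence (9) gives
$$\|g-f\|\le6\delta\,\ell(\|f\|)\le\|f\|/4,$$
which is the first test. Consequently $\|g\|\le5M/2$, and $\|w_{i+1}-z_i\|\le\delta$ by (13). Applying (9) again,
$$\eta\|f^+-g\|\le5\eta\,\ell(M)\|w_{i+1}-z_i\|\le\|w_{i+1}-z_i\|.$$

(b) By (10), $\|w_i-x^*\|\le R$. The other points used in (a) lie within $4\delta\le1$ of $w_i$. The same argument therefore applies with $\ell\equiv L$. □

For $F(x)\ne0$, define
$$d(x)=\frac{F(x)^T(x-x^*)}{\|F(x)\|}\ge0.$$
The steps (6) satisfy
$$\|v_{i+1}-x^*\|^2\le\|v_i-x^*\|^2-\frac{2r}{\sqrt N}\,d(v_i)+\frac{r^2}{N}. \tag{15}$$
Summing, we obtain the following bounds, the second for $r>0$:
$$\|v_i-x^*\|^2\le\|v_0-x^*\|^2+r^2,\qquad\min_{i<N}d(v_i)\le\frac{\|v_0-x^*\|^2+r^2}{2r\sqrt N}. \tag{16}$$

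**Lemma 3** *Step 2 ends after $O(1+|\ln(\kappa/R)|)$ evaluations with $\delta\le\max\{\kappa,4R\}$. Every round is finite, and every completed round satisfies*
$$\|x_{k+1}-x^*\|^2+2r_{k+1}^2\le\|x_k-x^*\|^2+r_k^2\le R^2. \tag{17}$$
*All points $v_i$ and all anchors lie within $R$ of $x^*$. Under Assumption 2, every call of level $M$ has*
$$1/\delta\le96(L_0/M+L_1). \tag{18}$$

*Proof* If (7) is false and $y=x_0-\delta F_0/\|F_0\|$, then
$$0\le F(y)^T(y-x^*)\le\tfrac54\|F_0\|R-\tfrac34\|F_0\|\delta.$$
So $\delta\le5R/3$, which proves the first statement.

By (16) and (10), all points $v_i$ and all anchors of round $k$ have squared distance at most $\|x_k-x^*\|^2+r_k^2$ from $x^*$. The successful calls decrease the squared distance by a total of at least $S=2r_{k+1}^2$. Induction from $r_0=0$ gives (17) and the bound on the points.

Each call is finite by Lemma 1. A round has at most $N_k$ successes, and Lemma 2(b) allows only finitely many failures at a fixed anchor. So the round is finite.

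Under Assumption 2, (7) and (9) show that Step 2 ends with $\delta>\bar\delta(\|F_0\|)$. By Lemma 2(a), $\delta$ is halved only when it exceeds $\bar\delta(M)$. Since $\bar\delta$ is increasing and levels do not increase, $\delta\ge\bar\delta(M)/2$ at every call. This is (18). □

**Theorem 1** *Suppose that Assumption 1 holds and $\epsilon=0$. Then either Algorithm 1 stops at a solution of (1), or $\{x_k\}$ converges to a solution of (1).*

*Proof* Suppose that it does not stop. Each round contains a success, so $\|F(x_k)\|\le2^{-k}\|F_0\|$. By (17), for every solution $x^*$ the quantity $\|x_k-x^*\|^2+r_k^2$ decreases by at least $r_{k+1}^2$ in round $k$. Hence $r_k\to0$ and $\|x_k-x^*\|$ converges. The bounded sequence $\{x_k\}$ has a cluster point, which is a solution by continuity. Taking this point as $x^*$ completes the proof. □

We now turn to the number of evaluations. The next lemma converts (16) into a bound on the residual.

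**Lemma 4** *Suppose that Assumption 2 holds with $L_1>0$. If $F(x)\ne0$, then*
$$\ln\frac{L_1\|F(x)\|}{L_0}\le1+\ln(1+L_1\|x-x^*\|)+L_1d(x).$$

*Proof* Let $u=F(x)/\|F(x)\|$ and $y=x^*+(d(x)+1/L_1)u$. By (2),
$$\|F(x)\|/L_1=F(x)^T(y-x)\le\|F(y)\|\,\|y-x\|.$$
Since $d(x)u$ is the projection of $x-x^*$ on the line spanned by $u$, we have $\|y-x\|\le\|x-x^*\|+1/L_1$. Inequality (8) at $x^*$ gives $\|F(y)\|\le(L_0/L_1)e^{1+L_1d(x)}$. Combining the three estimates proves the lemma. □

The main step is to show that the rule for $r_k$ loses only a constant factor. A large $r_k$ leaves few halvings for round $k$. When the passes of a round are shared among few halvings, the certified decrease is large, and so $r_{k+1}$ is large in turn.

**Lemma 5** *Suppose that Assumption 2 holds and $\epsilon>0$. Every round that is begun has $N_k=O(1+A+C^{6/5})$, with an absolute constant.*

*Proof* Call a completed round *high* if all its calls have $L_1M>L_0$, and *low* if all have $L_1M\le L_0$. The high rounds come first, and at most one completed round is of neither kind. Thus, if round $k\ge2$ is begun, one of rounds $k-1$ and $k-2$ is high or low. It suffices to bound $N_k$ for these two kinds.

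Let round $k$ have $m_k$ successful calls, with data $q_j,\delta_j,M_j$. Then
$$N_k\le\sum_jq_j,\qquad\sum_jq_j^2\delta_j^2=800r_{k+1}^2,\qquad q_j\delta_j\le20R.$$
In a low round, (18) gives
$$N_k\le3840L_0R\sum_j\frac1{M_j}\le7680A,$$
because $M_{j+1}\le M_j/2$ and all $M_j>\epsilon$.

For high rounds, put $\rho_k=L_1r_k\le C$ and $K=6000$. Here $1/\delta_j\le192L_1$, so the Cauchy–Schwarz inequality gives
$$N_k\le192L_1\sum_jq_j\delta_j\le K\rho_{k+1}\sqrt{m_k}. \tag{19}$$

Let $k\ge1$, so that $r_k>0$. The first level $M_1$ is the least residual among the $v_i$. By (16), Lemma 3 and Lemma 4,
$$\ln\frac{L_1M_1}{L_0}\le1+\ln(1+C)+\frac{C^2}{2\rho_k\sqrt{N_k}}.$$
Since $2^{1-m_k}M_1>L_0/L_1$, it follows that
$$m_k\le\bar m+\frac{C^2}{\rho_k\sqrt{N_k}},\qquad\bar m:=3+2\ln(1+C). \tag{20}$$
If rounds $k$ and $k+1$ are both high, (19) and (20) yield
$$m_{k+1}\le\bar m+\frac{KC^2\sqrt{m_k}}{\sqrt2\,N_k^{3/2}}\le\bar m+\frac{m_k}{16}+\frac{2K^2C^4}{N_k^3}.$$
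We have $m_0=1$ and $N_{k+1}^3=8N_k^3$. Induction therefore gives
$$m_k\le2\bar m+\frac{32K^2C^4}{N_k^3}$$
in every high round. Substituting in (19),
$$N_k^2\le2K^2C^2\bar m+\frac{32K^4C^6}{N_k^3}.$$
Hence $N_k\le\max\{2KC\sqrt{\bar m},\,(64K^4C^6)^{1/5}\}=O(1+C^{6/5})$. □

**Theorem 2** *Suppose that Assumptions 1 and 2 hold, and that (1) has a solution within distance $R>0$ of $x_0$. For any $\kappa,\epsilon>0$, Algorithm 1 finds a point with $\|F(x)\|\le\epsilon$ after at most*
$$c\left(1+\frac{L_0R}{\epsilon}+(L_1R)^{6/5}+\Big|\ln\frac\kappa R\Big|\right)$$
*evaluations of $F$, those in failed calls included. Here $c$ is an absolute constant.*

*Proof* Put $B=1+A+C^{6/5}$. Lemma 3 bounds the cost of Step 2. By Lemma 5, there are $O(\ln(2B))$ rounds and $\sum_kN_k=O(B)$. This bounds the cost of Step 3. It remains to count the passes of HALVE, each of which costs two evaluations.

Consider the calls that do not fail, including one that may be interrupted by the stopping rule. In round $k$, all but the last of them make fewer than $N_k$ passes together. By Lemma 1 and (18), the last makes at most $1+1920(L_0R/M+C)$ passes, where $M$ is its level. These levels exceed $\epsilon$ and are at least halved from round to round. Since $1+C\le2B^{5/6}$, the total is
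$$O\big(B+A+(1+C)\ln(2B)\big)=O(B).$$

A failed call has $\delta>\bar\delta(\epsilon)=R/(48(A+C))$, and each failure halves $\delta$. Initially $\delta\le\max\{\kappa,4R\}$, so the number of failures is $J=O(\ln(2B)+|\ln(\kappa/R)|)$. By Lemma 1 and a geometric sum, the failed calls make at most
$$J+40R/\bar\delta(\epsilon)=J+O(B)$$
passes. □

**Remark** Conjugate gradient projection steps can be retained. After each step (6), one may evaluate $F$ at any one trial point $z$, for instance along the direction of [1], and project $v_{i+1}$ onto $\{x:F(z)^T(x-z)\le0\}$. This set contains every solution, so (15) and Theorems 1 and 2 remain valid.

## Optimality

In this section a *method* knows $n,x_0,L_0,L_1,R,\epsilon$. It chooses each query point as a measurable function of the earlier values of $F$ and of a random seed.

Consider the monotone $(L_0,L_1)$-Lipschitz maps on $\mathbb R^n$ with a zero within distance $R$ of $x_0$. Let $\mathcal N_{\rm rand}$ be the least $N$ with the following property: for every $n$, some method finds, for each such map and with probability at least $2/3$, a point with $\|F(x)\|\le\epsilon$ among its first $N$ queries. Define $\mathcal N_{\rm det}$ in the same way for deterministic methods. Clearly $1\le\mathcal N_{\rm rand}\le\mathcal N_{\rm det}$. Allowing an unevaluated output would change these numbers by at most one.

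We follow the usual plan of randomly rotating a map that reveals one coordinate per query [17, 18]. Our maps are specified through their inverses. In convex minimization, Rudomanov et al. [13] similarly construct hard functions as convex conjugates. The construction that avoids a logarithmic loss is Lemma 8.

Fix $N\ge1$ and put $\gamma=1/(2N)$. We call $G:\mathbb R^N\to\mathbb R^N$ a *chain of height $\theta$* if, whenever $0\le k<N$ and $|x_i|\le\gamma$ for all $i>k$,

* (C1) $\|G(x)\|>\theta$;
* (C2) $G_i(x)=0$ for all $i>k+1$;
* (C3) $G(x)=G(x_1,\ldots,x_{k+1},0,\ldots,0)$.

**Lemma 6** *Let $\Lambda_0>0$ and $\Lambda_1\ge0$. Let $P$ be an $\mathbb R^N$-valued map, continuously differentiable near $\mathbb R^N_+$, with*
$$\xi^TP'(g)\xi\ge\frac{\|\xi\|^2}{\Lambda_0+\Lambda_1\|g\|},\qquad\forall g\ge0,\ \xi\in\mathbb R^N. \tag{21}$$
*Then for each $x\in\mathbb R^N$ there is exactly one $g=G(x)$ with*
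$$g\ge0,\qquad P(g)\ge x,\qquad g^T(P(g)-x)=0. \tag{22}$$
*The map $G$ is monotone and $(\Lambda_0,\Lambda_1)$-Lipschitz, and $G(P(0))=0$. If $G$ has property (C2), it also has property (C3).*

*Proof* By (21),
$$\frac{g^T(P(g)-P(0))}{\|g\|}\ge\int_0^{\|g\|}\frac{dt}{\Lambda_0+\Lambda_1t}\to\infty\qquad\text{as }\|g\|\to\infty,\ g\ge0.$$
A variational inequality on a nonempty closed convex set has a solution if its map is continuous and coercive in this sense [20, Chapter I, Section 4]. Applied to $P-x$ on $\mathbb R^N_+$, this solves (22).

If $g$ and $g'$ solve (22) for $x$ and $x'$, then
$$(x-x')^T(g-g')\ge(P(g)-P(g'))^T(g-g')\ge\frac{\|g-g'\|^2}{\Lambda_0+\Lambda_1\max\{\|g\|,\|g'\|\}}. \tag{23}$$
This gives uniqueness, monotonicity and
$$\|g-g'\|\le(\Lambda_0+\Lambda_1\max\{\|g\|,\|g'\|\})\|x-x'\|.$$
As $\|g'\|\le\|g\|+\|g-g'\|$, continuity follows, and so does (3). For $x=P(0)$, the vector $g=0$ solves (22).

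Finally, let $x'$ be the truncation of $x$ in (C3). By (C2), both $g$ and $g'$ vanish beyond index $k+1$. The left side of (23) is then zero, so $g=g'$. □

The first chain accounts for the term $A$. It is a version with a threshold of the worst-case map of Park and Ryu [19].

**Lemma 7** *For every $N\ge1$ there is a monotone $(1,0)$-Lipschitz chain of height $1/\sqrt N$ with a zero of norm at most $3\sqrt N$.*

*Proof* Let
$$P_i(g)=g_i+\sum_{t<i}g_t-\sum_{t>i}g_t-3+i/N.$$
The symmetric part of $P'$ is the identity and $\|P(0)\|\le3\sqrt N$, so Lemma 6 applies.

Let $0\le k<N$, let $|x_i|\le\gamma$ for $i>k$, and put $g=G(x)$. From $P_N(g)\ge-\gamma$ we get $\sum_tg_t>1$, which gives (C1). If $g_p>0$ for some $p\ge k+2$, then (22) gives
$$2\gamma\ge x_p-x_{p-1}\ge P_p(g)-P_{p-1}(g)=2g_p+1/N,$$
a contradiction. This proves (C2). □

**Lemma 8** *Let $H$ and $N$ be positive integers with $N\le H^3$. There is a monotone $(2,2)$-Lipschitz chain on $\mathbb R^N$ of height $4^H$ with a zero of norm at most $16H\sqrt N$.*

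*Proof* Split $\{1,\ldots,N\}$ into $m\le H$ consecutive nonempty blocks $I_1,\ldots,I_m$, each of size at most $H^2$. Put $I_j=\emptyset$ for $j>m$. Let $j(i)$ be the number of the block containing $i$, and let $g^j$ be the part of $g$ in $I_j$. Define
$$\sigma_j=1+\sum_{l\le j}2^{l-j}\sum_{t\in I_l}g_t,\qquad
\psi(g)=\sum_{j=1}^\infty\Big(\frac{H\|g^j\|^2}{\sigma_j}+\sigma_j\ln\sigma_j-\sigma_j+1\Big).$$
For $j\ge m$ we have $\sigma_j-1=2^{m-j}(\sigma_m-1)$. So the series and its derivatives converge locally uniformly near $\mathbb R^N_+$. For $i\in I_j$,
$$\partial_i\psi(g)=\frac{2Hg_i}{\sigma_j}+\sum_{l\ge j}2^{j-l}\Big(\ln\sigma_l-\frac{H\|g^l\|^2}{\sigma_l^2}\Big). \tag{24}$$
For $g\ge0$ we also have
$$\|g^j\|\le\sigma_j\le1+2H\|g\|,\qquad\sigma_{j+1}\ge\sigma_j/2. \tag{25}$$

Put $\lambda_j=2^{j-3H}$ and $b_i=16H-2j(i)-i/N$. Define the skew-symmetric matrix $W$ by
$$(Wg)_i=\sum_{t<i}\lambda_{j(t)}g_t-\lambda_{j(i)}\sum_{t>i}g_t,$$
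and set
$$P(g)=\nabla\psi(g)+Wg-b.$$
Then $P(0)=-b$ has norm at most $16H\sqrt N$.

*Condition (21).* The matrix $W$ contributes nothing to the quadratic form. If $\tau_j$ is the derivative of $\sigma_j$ in the direction $\xi$, then
$$\xi^TP'(g)\xi=\sum_jT_j,\qquad T_j=\frac{2H}{\sigma_j}\Big\|\xi^j-\frac{\tau_j}{\sigma_j}g^j\Big\|^2+\frac{\tau_j^2}{\sigma_j}.$$
The triangle and Cauchy–Schwarz inequalities, followed by (25), give
$$\|\xi^j\|^2\le\Big(\frac{\sigma_j}{2H}+\frac{\|g^j\|^2}{\sigma_j}\Big)T_j\le(2+2\|g\|)T_j.$$
So Lemma 6 applies with $\Lambda_0=\Lambda_1=2$.

For the rest of the proof, let $0\le k<N$, let $|x_i|\le\gamma$ for $i>k$, and put $g=G(x)$.

*Property (C1).* Let $i>k$, $j=j(i)$ and $s=\sum_{t>i}g_t$. Then $(Wg)_i\le\lambda_j(\sigma_j-s)$, and $\sigma_l\le\sigma_j+s$ for all $l\ge j$. Since $P_i(g)\ge-\gamma$, (24) gives
$$12H\le b_i-\gamma\le2H+2\ln(\sigma_j+s)+\lambda_j(\sigma_j-s).$$
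Moreover, $2/\lambda_j\le8^H$, so
$$2\ln(\sigma_j+s)\le\lambda_j(\sigma_j+s)+2\ln(2/\lambda_j)\le\lambda_j(\sigma_j+s)+5H.$$
The terms in $s$ cancel, and we obtain
$$\lambda_{j(i)}\sigma_{j(i)}\ge5H/2,\qquad\forall i>k. \tag{26}$$
For $i=N$, this and (25) give $1+2H\|g\|\ge\frac52H4^H$. Hence $\|g\|>4^H$.

*Property (C2).* Let $p$ be the last index with $g_p>0$, and suppose that $p\ge k+2$. Put $i=p-1$ and $j=j(i)$. By (22),
$$P_p(g)-P_i(g)\le x_p-x_i\le1/N. \tag{27}$$
The choice of $p$ gives $(Wg)_p-(Wg)_i=\lambda_j(g_i+g_p)$. Also $2Hg_i/\sigma_j\le\lambda_jg_i$ by (26).

If $p\in I_j$, then (24) gives $\partial_p\psi-\partial_i\psi\ge-\lambda_jg_i$, and $b_i-b_p=1/N$.

Otherwise $p$ is the first index of $I_{j+1}$. Then $\|g^{j+1}\|=g_p\le\sigma_{j+1}$, and $g^l=0$ for $l>j+1$. So (24) gives
$$\partial_p\psi\ge\sum_{l\ge j}2^{j-l}\ln\sigma_{l+1},\qquad\partial_i\psi\le\lambda_jg_i+\sum_{l\ge j}2^{j-l}\ln\sigma_l.$$
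By (25), $\partial_p\psi-\partial_i\psi\ge-\lambda_jg_i-2\ln2$, while $b_i-b_p=2+1/N$.

In both cases $P_p(g)-P_i(g)\ge\lambda_jg_p+1/N>1/N$, contradicting (27). □

The next lemma hides a chain from a randomized method. A radial term makes distant queries uninformative.

**Lemma 9** *Let $G$ be a monotone $(\Lambda_0,\Lambda_1)$-Lipschitz chain of height $\theta$ on $\mathbb R^N$, with a zero of norm at most $D$, where $D>0$. Let $n\ge N+192N^4D^2$. For every randomized method there is a monotone $(48\Lambda_0,48\Lambda_1)$-Lipschitz map $F$ on $\mathbb R^n$, with a zero of norm at most $D$, such that with probability at least $2/3$ the first $N$ queries all have residual greater than $\theta/2$.*

*Proof* Let $U$ be an $n\times N$ matrix with orthonormal columns $u_1,\ldots,u_N$, and put $E(x)=UG(U^Tx)$. This map is monotone and $(\Lambda_0,\Lambda_1)$-Lipschitz, and it has a zero $x^*$ with $\|x^*\|\le D$.

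Let $\omega$ solve $\omega'=\Lambda_0+\Lambda_1\omega$ with $\omega(0)=0$. It is increasing and convex, and $\|E(x)\|\le\omega(\|x\|+D)$ by (8). Put $\varphi(t)=\omega(20\max\{t-2D,0\})$. Let $\chi$ equal $1$ on $[0,3D]$, equal $0$ on $[4D,\infty)$, and be affine in between. Define
$$F(x)=\chi(t)E(x)+\varphi(t)\,x/t,\qquad t=\|x\|, \tag{28}$$
where the last term is zero at $x=0$. Then $F$ is locally Lipschitz and $F(x^*)=0$.

*Size of $F$.* For $t\ge2D$ we have $E(x)^Tx\ge E(x)^Tx^*\ge-\|E(x)\|t/2$. For $t\le2D$ we have $\varphi(t)=0$. So, with $\alpha=\chi(t)\|E(x)\|$, in both cases
$$\|F(x)\|^2\ge\alpha^2+\varphi^2-\alpha\varphi\ge\tfrac34\max\{\alpha,\varphi\}^2. \tag{29}$$
For $3D\le t\le4D$, convexity gives
$$\varphi(t)\ge\omega(20D)\ge4\omega(5D)\ge4\|E(x)\|. \tag{30}$$
Thus $\|F(x)\|\ge\|E(x)\|/2$ for $t\le4D$. For $t>4D$,
$$\|F(x)\|=\varphi(t)\ge\omega(D)\ge\|E(0)\|>\theta.$$

*Regularity of $F$.* A locally Lipschitz map is monotone exactly when its Jacobian has positive semidefinite symmetric part almost everywhere. It satisfies (3) exactly when $\|F'\|\le L_0+L_1\|F\|$ almost everywhere. The nontrivial implications follow by integrating along almost every segment and using continuity.

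The Jacobian of the radial term in (28) is symmetric, with eigenvalues $\varphi/t$ and $\varphi'$, and
$$0\le\varphi/t\le\varphi'\le20(\Lambda_0+\Lambda_1\varphi).$$
The Jacobian of the first term is $\chi E'+\chi'E\,x^T/t$. By (30), its second summand has norm at most $\varphi/t$. Hence $F$ is monotone. By (29), almost everywhere,
$$\|F'\|\le\Lambda_0+\Lambda_1\alpha+2\varphi'\le41\big(\Lambda_0+\Lambda_1\max\{\alpha,\varphi\}\big)\le48(\Lambda_0+\Lambda_1\|F\|).$$

*Choice of $U$.* Draw $U$ uniformly at random and fix the seed of the method. Let $U_s$ be $U$ with the columns after the $s$th replaced by zero. Consider the auxiliary run in which the $s$th query $y_s$ is answered by (28) with $U_s$ in place of $U$.

In this run $y_s$ depends only on $u_1,\ldots,u_{s-1}$. Given these columns, each $u_i$ with $i\ge s$ is uniform on the unit sphere of their orthogonal complement. Markov's inequality for $(u_i^Ty_s)^2$ gives
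$$\Pr\big(\|y_s\|\le4D\text{ and }|u_i^Ty_s|>\gamma\big)\le\frac{16D^2}{\gamma^2(n-N)}\le\frac1{3N^2}.$$
With probability at least $2/3$, none of these events occurs for $1\le s\le i\le N$.

In that case every auxiliary answer equals $F(y_s)$. This is clear if $\|y_s\|>4D$, and otherwise it follows from (C2) and (C3) with $k=s-1$. The auxiliary run is then the true run. By (C1) and the bounds on the size of $F$, all its residuals exceed $\theta/2$. Averaging over the seed and applying Fubini's theorem gives a fixed $U$ with the required property. □

**Theorem 3** *Let $L_0,R,\epsilon>0$ and $L_1\ge0$. Put $h=\ln(1+L_1\epsilon/L_0)$ and*
$$\mathcal B=1+\frac{L_0R}{\epsilon}+\min\Big\{(L_1R)^{6/5},\ \frac{(L_1R)^2}{h^2}\Big\},$$
*where the minimum is zero if $L_1=0$. There are absolute constants $c_1,c_2>0$ such that*
$$c_1\mathcal B\le\mathcal N_{\rm rand}\le\mathcal N_{\rm det}\le c_2\mathcal B.$$

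*Proof* *Lower bound.* Let $F$ be a map from Lemma 9, and let $\mu,\nu>0$. The map $x\mapsto\mu F(\nu(x-x_0))$ is monotone and $(48\Lambda_0\mu\nu,48\Lambda_1\nu)$-Lipschitz. It has a zero within $D/\nu$ of $x_0$, and the bound on the residuals becomes $\mu\theta/2$. We use this twice to prove $\mathcal N_{\rm rand}\ge N+1$, which is trivial when $N=0$.

First use Lemma 7 with
$$N=\lfloor A/288\rfloor,\qquad\nu=3\sqrt N/R,\qquad\mu=L_0/(48\nu).$$
The scaled map is $L_0$-Lipschitz, has a zero within $R$ of $x_0$, and has $\mu\theta/2=L_0R/(288N)\ge\epsilon$. Hence $\mathcal N_{\rm rand}\ge A/288$.

Next suppose that $C\ge1$, and use Lemma 8 with
$$H=\big\lceil\max\{h,C^{2/5}\}\big\rceil,\qquad N=\Big\lfloor\frac{C^2}{(1536H)^2}\Big\rfloor,\qquad\mu=\frac{L_0}{L_1},\qquad\nu=\frac{L_1}{96}.$$
Since $C^2\le H^5$, we have $N\le H^3$. The scaled map is $(L_0,L_1)$-Lipschitz and has a zero within $1536H\sqrt N/L_1\le R$ of $x_0$. Also
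$$\mu4^H/2\ge\mu(e^H-1)\ge\epsilon.$$
As $H\le2\max\{h,C^{2/5}\}$, we obtain
$$\mathcal N_{\rm rand}\ge N+1\ge3072^{-2}\min\{C^{6/5},C^2/h^2\}.$$
For $C<1$ the minimum is less than $1\le\mathcal N_{\rm rand}$. Together these bounds give $\mathcal N_{\rm rand}\ge c_1\mathcal B$.

*Upper bound.* Theorem 2 with $\kappa=R$ gives $\mathcal N_{\rm det}=O(1+A+C^{6/5})$. This suffices if $h\le C^{2/5}$ or if $C$ is bounded by an absolute constant. We may therefore assume that
$$h>C^{2/5}\ge4+2\ln(1+2C).$$
Run (6) from $x_0$ with $r=R$ and $N=\lceil4C^2/h^2\rceil$. By (16), some $v_i$ with $i<N$ has $\|v_i-x^*\|\le2R$ and $L_1d(v_i)\le C/\sqrt N\le h/2$. Lemma 4 then gives
$$L_1\|F(v_i)\|/L_0\le e^{h-1}\le e^h-1=L_1\epsilon/L_0.$$
So $N=O(\mathcal B)$ evaluations suffice. □

If $L_1\epsilon\le L_0$, or more generally if $h\le\max\{1,C^{2/5}\}$, then $\mathcal B$ is of order $1+A+C^{6/5}$. In this range Algorithm 1 matches the best randomized method that knows all the constants, up to an absolute factor and the additive term $|\ln(\kappa/R)|$. For larger $\epsilon$, the matching method in the proof uses $R$.

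## Test problems

Problems 1, 2, 4, 5 and 9 of [1] have the form
$$F_i(x)=(Tx)_i+c_ie^{x_i}-\beta,\qquad1\le c_i\le3,\quad\beta\in\{1,2\},$$
where $T$ is either zero or the tridiagonal matrix with entries $-1,2,-1$. These maps are monotone, and none is globally Lipschitz. Each has a zero: it is explicit when $T=0$, and otherwise $F$ is strongly monotone.

Let $x_i$ be the largest coordinate of $x$. If $x_i>0$, then $(Tx)_i\ge0$, and so $e^{x_i}\le2+\|F(x)\|$. The same bound is trivial if $x_i\le0$. Since $\|T\|\le4$,
$$\|F'(x)\|\le10+3\|F(x)\|.$$
Theorems 1 and 2 therefore apply to all five problems, with $(L_0,L_1)=(10,3)$ in every dimension.

## Conclusion

We have given a self adaptive, low-storage method that converges for every solvable, locally Lipschitz monotone equation. Under $(L_0,L_1)$-Lipschitz continuity it needs $O(1+L_0R/\epsilon+(L_1R)^{6/5})$ evaluations, plus a logarithmic term for the initial step length, without knowing any of the constants. We have also determined the dimension-independent complexity of this class up to absolute constants at every accuracy. The lower bound requires a large dimension, and the constants have not been optimized. We report no numerical experiments and make no claim about practical speed relative to conjugate gradient methods.
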